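# Stable and efficient reengineering of functional networks with bounded crosstalk from strictly monotone dose responses

Claude

*Autonomous unpublished manuscript*

**Abstract** The topology of a tree of black-box nodes is reflected in differential identities of its input-output function. Reengineering from these identities is limited to trees, and testing them on data is ill-posed. We remove both obstacles for responses whose slope in each of $n$ doses lies between $1$ and $\kappa$. Crosstalk is measured by a width $w$, which for trees is the largest number of inputs of a node. Suppose that the response is within $\delta$ of an unknown feed-forward network of width $w$ with continuous nodes. Suppose also that it can be measured with error $\delta$ at chosen doses, up to twice the range of interest. Then polynomially many experiments and $n^{O(w^2)}$ further operations yield a topology of width at most $w$. With high probability, the associated model has error at most $20n^5\kappa^4\delta$ on all but a prescribed fraction of any given input distribution. Its nodes are tables with at most $\delta^{-w}$ entries. No differentiability, genericity or bound on the depth is assumed. Exponentially many experiments are needed if width is replaced by treewidth, if the inputs are on/off, or if uniform accuracy is required.

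## 1 Introduction

In a combination experiment, many stimuli or drugs are dosed together and one readout is recorded. The signals in between are not observed. A table of all combinations is out of reach, so prediction depends on finding a decomposition of the response into functions of few variables.

Schuppert [1] proposed to read this decomposition directly from the response $y$. If the pathways of inputs $i$ and $j$ in a tree merge before they meet that of $l$, then $y_{x_i}/y_{x_j}$ does not depend on $x_l$. He built a reconstruction algorithm on these structure constraints, complementing the identification theory for known trees [2]. He also named its two defects: it applies only to trees, and estimating the constraints is an ill-posed problem. A third difficulty is that constraints can hold by accident, exactly or nearly. A sum satisfies all of them.

The constraints go back to the separability theory of Leontief [3] and Gorman [4]. Approximate versions were studied by Fisher [5] and Mak [6]. Exact differential characterizations for trees, and differential constraints for other networks, are given in [7, 8], and related tests are used heuristically in [9]. Statistical and approximation rates for compositional functions [10, 11] do not come with a polynomial-time search for the structure. Recent uniqueness results [12] concern exact data and shallow networks of a special form. The closest algorithmic result we know is the query learning of Boolean read-once formulas over gates of bounded fan-in [13], which concerns trees and exact data.

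We give a reengineering algorithm for feed-forward networks that need not be trees. For responses with slopes bounded above and below, and for fixed width, it runs in polynomial time. Its error is linear in the errors of the measurements and of the network hypothesis. We know of no earlier guarantee of this kind for unknown continuous nodes, even on trees.

We first bring networks into a normal form. We then replace derivatives by responses to pairs of equally effective doses, a comparison familiar from pharmacology [14]. These responses define a colouring of the pairs of inputs, from which we compute a topology. That step uses elementary facts on 2-structures [15] and is related in spirit to the treewidth algorithm of [16] and to contraction sequences [17]. Finally, prediction errors are turned into new experiments, following Angluin's use of counterexamples [18].

## 2 Re-engineering of feed-forward networks with crosstalk

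Let $V=\{1,\dots,n\}$ with $n\ge3$. A *structure* $S$ is a finite directed acyclic graph with source set $V$ and one sink. It is a *tree* if every node other than the sink has exactly one successor. Source $i$ carries the dose $x_i$. Every other node carries an arbitrary continuous real function of the values of its predecessors. The resulting function at the sink is a *response of $S$*.

Write $b\prec z$ if there is a directed path of positive length from $b$ to $z$.

**Definition 1** Let $b$ be a node other than the sink. Its *merger node* $r(b)$ is the first node after $b$ that lies on every path from $b$ to the sink, that is, its immediate post-dominator. The node $b$ is *open at* $z$ if $b\prec z\preceq r(b)$. The *width* $w(S)$ is the largest number of nodes open at one node.

The predecessors of $z$ are open at $z$, and a node with one successor is open only at that successor. This gives the following examples.

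- The width of a tree is its largest fan-in $d$.
- With $k$ branching nodes the width is at most $d+k$. A branching node no longer counts after its branches have merged, so their total number need not be bounded.
- A pathway $z_t=u_t(z_{t-1},x_t,\dots,x_{t+k-1})$, in which doses act on $k$ consecutive stages, has width $k+1$ however long it is.

A bound on the fan-in alone would not restrict the response, by Kolmogorov's superposition theorem [19].

Predictions are wanted on $[0,1]^n$, and experiments are allowed on $\Omega=[0,2]^n$.

**Definition 2** Let $\kappa\ge1$ be an integer. A function $f:\Omega\to\mathbb R$ is *$\kappa$-regular* if
$$t\le f(x+te_i)-f(x)\le\kappa t$$
whenever $t\ge0$ and $x,\,x+te_i\in\Omega$.

This is a condition on the overall response only. The lower slope $1$ fixes the unit of the readout, and an inhibitor is covered by reversing its dose axis.

An *experiment* at $x$ returns $F(x)$, where $F$ is any fixed function with $|F-f|\le\delta$ on $\Omega$. In the algorithm we take $1/(8\delta)$ to be a positive integer. Running time counts arithmetic operations.

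**Theorem 1 (Reengineering Theorem)** *Let $f$ be $\kappa$-regular, and suppose that $|f-g|\le\delta$ on $\Omega$ for a response $g$ of some structure of width at most $w$. Let $P$ be any distribution on $[0,1]^n$ from which points can be drawn, and let $\eta,\beta\in(0,1)$.*

*Given $n,\kappa,\delta,\eta,\beta$, Algorithm 1 returns a structure of width at most $w$ with $n-1$ non-source nodes. It defines a model $\hat f$ on this structure such that, with probability at least $1-\beta$,*
$$P\big(|f-\hat f|>20n^5\kappa^4\delta\big)\le\eta .$$
*The algorithm uses*
$$O\Big(\big(n^5\kappa^2+n^3\eta^{-1}\log(n/\beta)\big)\log(n\kappa/\delta)\Big)$$
*experiments, $O(n)$ operations per experiment, and $n^{O(w^2)}$ further operations. Each node of $\hat f$ is a table with at most $\delta^{-w}$ entries. Each entry can be filled in with $O(\log(n\kappa/\delta))$ additional experiments.*

The bound on the experiments needed for the topology does not depend on $w$. The proof takes four steps.

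## 3 First step: modelling of networks by cascades

For distinct inputs $i,j,l$, we say that $S$ has the *constraint* $ij|l$ if some node $z$ with $l\not\prec z$ lies on all paths from $i$ and from $j$ to the sink. For trees this is the rank condition of [1].

**Definition 3** A *cascade* is a rooted binary tree of subsets of $V$, called *clusters*, with root $V$ and the singletons as leaves. Each cluster $X$ that is not a singleton is the disjoint union of a *first part* $X'$ and a *second part* $X''$. Each cluster has a set $K(X)$ of clusters, its *context*. The context is empty for $V$ and for singletons, and
$$K(X')\subseteq K(X),\qquad K(X'')\subseteq K(X)\cup\{X'\},\qquad K(M)\subseteq K(X)\ \text{ for }M\in K(X).\tag{1}$$
The *order* of the cascade is $2+\max_X|K(X)|$. Its *conditions* are the triples $ij|l$ with $i,j\in X$ and $l\notin X\cup\bigcup K(X)$ for some cluster $X$.

By (1), every member of $K(X)$ is the first part $Y'$ of a cluster $Y$ with $X\subseteq Y''$. The members are therefore disjoint from each other and from $X$. We regard a cascade as a structure in which node $X$ has the predecessors $X'$, $X''$ and the members of $K(X)$.

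**Lemma 1** *(a) The width of a cascade is at most its order.*

*(b) For every structure $S$ there is a cascade of order at most $w(S)$ whose conditions are all constraints of $S$. If $S$ is a tree, every response of this cascade is a response of $S$.*

*Proof* (a) A cluster is read only by its parent cluster and by clusters contained in its sibling. Hence all paths from a proper subcluster of $X$ to the sink pass through $X$, and the merger node of a cluster is its parent.

By (1), the clusters contained in $X$ or in a member of $K(X)$ read only clusters of the same kind. So every node upstream of $X$ is of this kind. Unless it is $X'$, $X''$ or a member of $K(X)$, its parent is strictly upstream of $X$, and it is not open at $X$.

(b) Let $D(z)$ be the set of inputs all of whose paths to the sink contain $z$. Equivalently, $i\in D(z)$ if $z$ occurs in the sequence $i,r(i),r(r(i)),\dots$. The nodes open at $z$ form the two sets
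$$O(z)=\{b:b\prec z\prec r(b)\},\qquad C(z)=\{b:r(b)=z\}.$$
If $z$ is not a source, $D(z)$ is the disjoint union of the sets $D(c)$ with $c\in C(z)$. List first $O(z)$ and then $C(z)$, each in topological order. This list has two properties.

(A) *For every entry $b$, the set $O(b)$ consists of earlier entries.* Let $a\in O(b)$. Any path from $b$ to the sink can be prefixed by a path from $a$ to $b$, and the prefix avoids $r(a)$. Hence $r(b)\preceq r(a)$, and
$$a\prec b\prec z\preceq r(b)\preceq r(a).$$
So $a$ is open at $z$, and $a\in O(z)$ if $b\in O(z)$. Since $a\prec b$, it is an earlier entry.

(B) *Every input $l\prec z$ lies in $D(b)$ for some entry $b$.* Take for $b$ the last term of $l,r(l),\dots$ that is strictly upstream of $z$.

Delete the entries $b$ with $D(b)=\emptyset$, and let $c_1,\dots,c_m$ be the remaining members of $C(z)$. Put $X_a=D(c_a)\cup\dots\cup D(c_m)$. For $1\le a<m$ define
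$$X_a'=D(c_a),\qquad X_a''=X_{a+1},\qquad K(X_a)=\{D(b): b\text{ is listed before }c_a\}.$$
Doing this for all $z$ gives a binary tree of clusters with $|K(X_a)|\le w(S)-2$.

Whenever $D(z)\neq\emptyset$, we have $K(D(z))\subseteq\{D(b):b\in O(z)\}$. This is immediate for sources and for $m\ge2$. For $m=1$ it follows by induction from (A). Together with (A), this inclusion gives (1) and $K(V)=\emptyset$.

By (B), an input outside $X_a\cup\bigcup K(X_a)$ is not upstream of $z$. As $X_a\subseteq D(z)$, all conditions are constraints of $S$.

In a tree $O(z)$ is empty. The nodes $X_a$ created for $z$ then compose to a single function of the predecessors of $z$. ∎

## 4 Second step: structure constraints without derivatives

Let $f$ be $\kappa$-regular. For $x\in[0,1]^n$ and $s\in[0,\frac12]$, let $\alpha_i(x,s)\in[0,s]$ be the additional dose of input $i$ that raises the response by $s$:
$$f(x+\alpha_i(x,s)e_i)=f(x)+s .$$

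**Definition 4** A *probe* is a triple $p=(x;s,t)$ with $x\in[0,1]^n$ and $s,t\in[0,\frac12]$. Its *combination matrix* has the entries
$$Q_{il}(p)=f\big(x+\alpha_i(x,s)e_i+\alpha_l(x,t)e_l\big),\qquad i\ne l .$$
The *defect* of $ij|l$ at $p$ is $|Q_{il}(p)-Q_{jl}(p)|$.

The defect is zero if two doses that are equally effective alone remain so when input $l$ is added. Note that $Q_{li}(x;s,t)=Q_{il}(x;t,s)$.

**Titration.** Suppose we are given a level $\theta$ and a path in $\Omega$ of one or two segments, along which no coordinate decreases. If $F\ge\theta$ at the start, return the start. Otherwise, if $F<\theta$ at the end, return the end. In the remaining case bisect, keeping $F<\theta$ at the lower and $F\ge\theta$ at the upper end. Stop at $\ell_1$-length at most $\delta/\kappa$ and return the lower end.

This takes $O(\log(n\kappa/\delta))$ experiments, and the returned point $u$ satisfies
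$$|f(u)-\theta|\le\max\{2\delta,\ \operatorname{dist}(\theta,f(\text{path}))\}.\tag{2}$$
In this section we also allow $\delta=0$. A titration then means an exact solution, given by the intermediate value theorem.

**Lemma 2** *Let $X,L\subseteq V$ be disjoint. Let $y,y'\in[0,1]^n$ agree outside $X$ and vanish on $L$, and let $c\in[0,1]^n$ vanish outside $L$. With $O(n\kappa)$ titrations one can list at most $n^2\kappa^2$ pairs $(ij|l,\,p)$, with $i,j\in X$ and $l\in L$, such that*
$$|f(y+c)-f(y'+c)|\le\kappa|f(y)-f(y')|+9n\kappa^2\delta+n^2\kappa^3\Delta^*.$$
*Here $\Delta^*$ is the largest defect in the list, or $0$ if the list is empty. Each probe $(x;s,t)$ is specified by $x$ and by two known points at which $f$ equals $f(x)+s$ and $f(x)+t$.*

*Proof* We first move from $y$ towards $y'$ by trading two doses at a time. Cut each difference $y_i'-y_i$ into at most $2\kappa$ pieces of length at most $1/(2\kappa)$. Put $\theta=F(y)$ and $y^0=y$.

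Suppose that $|f(y^q)-\theta|\le2\delta$, and that a downward piece $-ae_i$ and an upward piece $be_j$ remain. Obtain $y^{q+1}$ by titrating to $\theta$ along
$$y^q-ae_i\ \to\ y^q-ae_i+be_j\ \to\ y^q+be_j .$$
The value $f(y^q)$ is attained on this path, so (2) gives $|f(y^{q+1})-\theta|\le2\delta$. One of the two pieces is used up, and we keep the unused part of the other.

After at most $2\kappa|X|$ moves we reach a point $y^N$ that is coordinatewise comparable with $y'$. By regularity,
$$\|y^N-y'\|_1\le|f(y^N)-f(y')|\le|f(y)-f(y')|+3\delta.\tag{3}$$

Now consider one move. Write it as $y^q=v+ae_i$, $y^{q+1}=v+be_j$ with $0\le a,b\le1/(2\kappa)$. Pass from $c_0=0$ to $c_R=c$ in $R\le2\kappa|L|$ steps, each raising one coordinate by at most $1/(2\kappa)$. Put
$$s_k=f(v+c_k+ae_i)-f(v+c_k),\qquad \gamma_k=\alpha_j(v+c_k,s_k),$$
and, for $k<R$, put $t_k=f(v+c_{k+1})-f(v+c_k)$. Then $p=(v+c_k;s_k,t_k)$ is a probe. If the step raises coordinate $l$, add $(ij|l,\,p)$ to the list. We have
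$$Q_{il}(p)=f(v+c_{k+1}+ae_i)=f(v+c_{k+1}+\gamma_{k+1}e_j),\qquad Q_{jl}(p)=f(v+c_{k+1}+\gamma_ke_j).$$
Hence $|\gamma_{k+1}-\gamma_k|\le\Delta^*$. Also $|\gamma_0-b|\le|f(y^q)-f(y^{q+1})|\le4\delta$. Therefore
$$|f(y^q+c)-f(y^{q+1}+c)|\le\kappa|\gamma_R-b|\le\kappa(4\delta+2\kappa|L|\Delta^*).$$
Sum over the moves and add $\kappa$ times the bound (3). The claim follows from $4|X||L|\le n^2$ and $n\geq 3$. ∎

**Theorem 2 (Stable Structure-Constraint Theorem)** *Let $f$ be $\kappa$-regular and let $S$ be a structure. Let $\Delta$ be the supremum of the defects of the constraints of $S$ over all probes, or $0$ if there are no constraints.*

*(i) Every response $g$ of $S$ satisfies $\sup_\Omega|f-g|\ge\Delta/(4\kappa)$.*

*(ii) Some cascade of order at most $w(S)$ has a response $g$ with $\sup_{[0,1]^n}|f-g|\le n^3\kappa^3\Delta$. If $S$ is a tree, $g$ is a response of $S$.*

*Proof* (i) Put $\varepsilon=\sup_\Omega|f-g|$. Fix a constraint $ij|l$, with its node $z$, and a probe $(x;s,t)$. Both matrix entries lie between $f(x)+s$ and $f(x)+s+\kappa/2$. So we may assume $\varepsilon<1/4$.

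Let $f_0$ and $f_1$ be the restrictions of $f$ to the square $[0,2]^2$ of doses $i,j$, with the other doses fixed as in $x$ and in $x+\alpha_l(x,t)e_l$ respectively. Since $l\not\prec z$, the value at $z$ is the same continuous function $h$ on the square in both cases. Both $f_0$ and $f_1$ are within $\varepsilon$ of functions of $h$. Thus $h(u)\ne h(v)$ on each of the sets
$$A_\nu=\{(u,v):f_\nu(u)>f_\nu(v)+2\varepsilon\},\qquad\nu=0,1 .$$
Starting from a pair in $A_\nu$, we can raise $u$ to $(2,2)$ and lower $v$ to $(0,0)$ without leaving $A_\nu$. So $h(u)-h(v)$ has the sign of $h(2,2)-h(0,0)$ throughout $A_0\cup A_1$. In particular, $(u,v)\in A_0$ excludes $(v,u)\in A_1$.

Let $u,v$ be the points of the square that correspond to $x+\alpha_i(x,s)e_i$ and $x+\alpha_j(x,s)e_j$. Then $f_0(u)=f_0(v)$. For $2\varepsilon<\rho\le\frac12$ we have $(u+\rho e_i,v)\in A_0$, and hence
$$f_1(v)\le f_1(u+\rho e_i)+2\varepsilon\le f_1(u)+\kappa\rho+2\varepsilon .$$
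Let $\rho$ decrease to $2\varepsilon$, and then exchange the roles of $u$ and $v$. The defect $|f_1(u)-f_1(v)|$ is at most $4\kappa\varepsilon$.

(ii) Take the cascade of Lemma 1(b). Write $\mathbf 1_N$ for the indicator vector of $N\subseteq V$. Given values $t_N\in[0,1]$ at the predecessors of a cluster $X$, put
$$y=t_{X'}\mathbf 1_{X'}+t_{X''}\mathbf 1_{X''}+\sum_{N\in K(X)}t_N\mathbf 1_N,\qquad y(t)=t\mathbf 1_X+\sum_{N\in K(X)}t_N\mathbf 1_N.\tag{4}$$
Let node $X$ return the solution $t_X\in[0,1]$ of $f(y(t))=f(y)$. By regularity it exists, is unique and is continuous in the arguments. At the sink, return $f(t_V\mathbf 1_V)$ instead of $t_V$. This defines $g$.

Start from $x\in[0,1]^n$ and process the clusters recursively: first $X'$, then $X''$, then $X$. Processing $X$ replaces all coordinates in $X$ by $t_X$. At that moment the members of $K(X)$ have been processed and their parents have not. So the replacement has the form
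$$y+c\ \mapsto\ y(t_X)+c,\tag{5}$$
where $c$ is supported on $L=V\setminus(X\cup\bigcup K(X))$. By Lemma 2 with $\delta=0$, it changes $f$ by at most $n^2\kappa^3\Delta$. After $n-1$ replacements we arrive at $t_V\mathbf 1_V$, which proves the bound. The statement on trees follows from Lemma 1(b). ∎

*Remark* Every replacement is measured by its effect on $f$ itself. The errors therefore add, and no product of Lipschitz constants along a pathway occurs.

## 5 Third step: identification of a cascade from the constraints

A *colouring* $\chi$ assigns colours to the ordered pairs of distinct inputs, such that $\chi(i,l)=\chi(j,m)$ implies $\chi(l,i)=\chi(m,j)$. A cascade is *compatible* with $\chi$ if $\chi(i,l)=\chi(j,l)$ for all its conditions $ij|l$. Accidental equalities of colours can create exponentially many candidate clusters. The search can nevertheless be confined to polynomially many.

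**Theorem 3 (Cascade identification)** *Given a colouring and $w\ge2$, one can find a compatible cascade of order at most $w$, or decide that none exists, in time $n^{O(w^2)}$.*

*Proof* An element $l\notin X$ *splits* $X$ if $\chi(\cdot,l)$ is not constant on $X$. We use two facts.

(S1) If $X\cap Y\ne\emptyset$, an element that splits $X\cup Y$ splits $X$ or $Y$.

(S2) If $M$ and $X$ are disjoint and no element of $X$ splits $M$, then all elements of $M$ split the same subsets of $X$.

The first is immediate. For the second, let $m,m'\in M$ and $i\in X$. Then $\chi(m,i)=\chi(m',i)$, and so $\chi(i,m)=\chi(i,m')$.

*1. A recursion.* A *task* $(B,\mathcal K)$ consists of a list $\mathcal K=(M_1,\dots,M_k)$ and a set $B$. The sets $M_1,\dots,M_k,B$ must be nonempty and disjoint, and each may be split only by elements of earlier ones. By (S2), we can speak of a member of $\mathcal K$ splitting a later member or a subset of $B$.

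The *reduced list* $\mathcal K_B$ is the smallest sublist that contains every member splitting $B$ or splitting a member of the sublist. A partition $(M,B')$ of $B$ into nonempty sets is *admissible* if no element of $B'$ splits $M$. In that case $(M,\mathcal K)$ and $(B',(\mathcal K,M))$ are tasks. Define $\omega(B,\mathcal K)=0$ if $|B|=1$, and otherwise
$$\omega(B,\mathcal K)=\min_{(M,B')\text{ admissible}}\ \max\big\{|\mathcal K_B|+2,\ \omega(M,\mathcal K),\ \omega(B',(\mathcal K,M))\big\}.$$

Then $\omega(V,\emptyset)$ is the least order of a compatible cascade. Indeed, the partitions of a compatible cascade are admissible, and by (1) its contexts contain the reduced lists. Conversely, for any recursive choice of admissible partitions, the reduced lists satisfy (1) and give a compatible cascade.

Members outside $\mathcal K_B$ never enter a later reduced list, so they can be dropped. Moreover, $\omega$ and its optimal partitions depend only on $B$, on one *representative* element of each member, and on the splitting relation among the members.

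*2. Monotonicity.* Let $(B,\mathcal K)$ and $(\tilde B,\tilde{\mathcal K})$ be tasks with $\tilde B\subseteq B$. Suppose that an injection $\iota:\tilde{\mathcal K}\to\mathcal K$ has the following properties:

- if $N$ splits a subset of $\tilde B$, then $\iota(N)$ splits that subset;
- if $N$ splits a member $N_1$, then $\iota(N)$ splits $\iota(N_1)$.

We claim that
$$\omega(\tilde B,\tilde{\mathcal K})\le\omega(B,\mathcal K).\tag{6}$$
Use induction on $|B|$, and assume $|\tilde B|\ge2$. The map $\iota$ sends $\tilde{\mathcal K}_{\tilde B}$ into $\mathcal K_B$. Let $(M,B')$ be optimal for $B$. If $\tilde B$ lies in one part, apply the induction hypothesis to the task of that part. Otherwise $(M\cap\tilde B,B'\cap\tilde B)$ is admissible. Apply the hypothesis to both parts, extending $\iota$ by $M\cap\tilde B\mapsto M$ for the second. This proves (6).

*3. Few partitions suffice.* Let $a\ne b$ lie in $W\subseteq V$, and let $Z\subseteq V\setminus\{a\}$. Define $U(W;a,b,Z)$ as the largest subset of $W\setminus(Z\cup\{b\})$ that contains $a$ and is split by no element of $W\cup Z$. It exists by (S1).

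To compute it, start with $W\setminus(Z\cup\{b\})$. As long as some $l\in W\cup Z$ splits the current set, delete the elements $i$ with $\chi(i,l)\ne\chi(a,l)$. No element of $U(W;a,b,Z)$ is ever deleted.

Call $B$ *decomposable* if it has a partition $(M,B')$ in which neither part is split by an element of the other. Then $M$ drops out of the reduced list of $B'$, and (6) gives
$$\omega(B,\mathcal K)=\max\{|\mathcal K_B|+2,\ \omega(M,\mathcal K),\ \omega(B',\mathcal K)\}.\tag{7}$$
Such a partition can be found by trying all sets $U(B;a,b,\emptyset)$. For if $a\in M$ and $b\in B'$, this set contains $M$, so by (S2) none of its elements splits its complement in $B$.

For a general $B$, let $(M,B')$ be optimal. Choose $a\in M$ and $b\in B'$. Let $Z$ consist of the representatives of the members that do not split $M$, and put $U=U(B;a,b,Z)\supseteq M$. Then $(U,B\setminus U)$ is admissible, and
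$$\omega(U,\mathcal K)\le\omega(B,\mathcal K),\qquad \omega(B\setminus U,(\mathcal K,U))\le\omega(B',(\mathcal K,M)).$$
Both inequalities are cases of (6). For the second take $\iota(U)=M$. By (S2), $U$ and $M$ split the same subsets of $B\setminus U$. By the choice of $Z$, every member that splits $U$ splits $M$. Thus $(U,B\setminus U)$ is also optimal.

*4. The search.* To decide whether $\omega(B,\mathcal K)\le w$, accept if $|B|=1$. Otherwise reduce the list, and reject if more than $w-2$ members remain. If $B$ is decomposable, apply (7) to one decomposition. If not, try all sets $U(B;a,b,Z)$, where $Z$ is a set of current representatives.

A member created in this way receives the representative $a$ and the *label* $(a,b,Z)$. Results for indecomposable sets, including a successful partition, are stored for reuse. The key consists of $B$, the list of labels and the splitting relation among the members.

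*5. Counting the keys.* There are $n^{O(w^2)}$ lists of labels with splitting relations. We show that each occurs with fewer than $2n$ indecomposable sets $B$.

Let the members be $M_q=U(B_q;a_q,b_q,Z_q)$ for $1\le q\le k$, where $B_q$ is the set from which $M_q$ was taken. With $B_{k+1}=B$, we have $B_{q+1}\subseteq B_q\setminus M_q$. From the labels alone define
$$W_1=V,\qquad M_q^*=U(W_q;a_q,b_q,Z_q),\qquad W_{q+1}=W_q\setminus M_q^* .$$
We prove by induction that
$$B_q\subseteq W_q\subseteq V\setminus(M_1\cup\dots\cup M_{q-1}).\tag{8}$$
Assume (8) for some $q\le k$. The set $M_q$ is split only by elements of earlier members, and by no element of $Z_q$. Hence $M_q\subseteq M_q^*$. Conversely, $M_q^*\cap B_q$ contains $a_q$, avoids $Z_q\cup\{b_q\}$, and is split by no element of $B_q\cup Z_q$. By maximality it equals $M_q$. This gives (8) for $q+1$.

So $B$ is a subset of $W=W_{k+1}$ that no element of $W$ splits, and $W$ depends only on the labels. Suppose two such sets $B,\tilde B$ intersect and neither contains the other. No element of $B\setminus\tilde B$ splits $\tilde B$, so none splits $B\cap\tilde B$. An element of $\tilde B\setminus B$ does not split $B\setminus\tilde B$, so by (S2) no element of $\tilde B$ does. Hence $B$ is decomposable.

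The indecomposable sets that occur with one list of labels are therefore pairwise nested or disjoint. There are fewer than $2n$ of them.

Each key is expanded once, into at most $n^22^w$ pairs of tasks. Rule (7) breaks each task into at most $n$ indecomposable ones in polynomial time. The total time is $n^{O(w^2)}$. ∎

## 6 Fourth step: direct reengineering from noisy data

The supremum in Theorem 2 cannot be found by sampling, because a violation may be confined to a tiny region. We therefore let the errors of the current model select the probes.

**The model of a cascade.** Round all doses to the nearest point of the grid $\{0,8\delta,16\delta,\dots,1\}$. For arguments on this grid, node $X$ titrates along the segment $y(t)$, $0\le t\le1$, of (4) to the level $F(y)$. It rounds the resulting $t$ to a nearest grid value $t_X$. The output is $\hat f(x)=F(t_V\mathbf 1_V)$.

This defines a fixed function $\hat f$ for each cascade. If the order is at most $w$, each node is a table with at most $(1+1/(8\delta))^w\le\delta^{-w}$ entries. One value $\hat f(x)$ needs only $n-1$ entries.

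**Measuring a probe.** Let $p=(x;s,t)$ be specified as in Lemma 2. Titrate along $x+[0,1]e_k$ to the measured values at the two known points. By (2) and regularity, this gives $\alpha_k(x,s)$ and $\alpha_k(x,t)$ to within $3\delta$. One further experiment per matrix entry gives values $\hat Q_{km}$ with
$$|\hat Q_{km}-Q_{km}(p)|\le6\kappa\delta+\delta\le7\kappa\delta.\tag{9}$$

Put $E=20n^5\kappa^4\delta$.

**Algorithm 1** Direct reconstruction of a functional network:

i. Give all ordered pairs of distinct inputs the same colour.

ii. Find a compatible cascade of least order, by applying Theorem 3 with the bounds $2,3,\dots$. Let $\hat f$ be its model.

iii. Draw $\lceil\eta^{-1}\ln(n^2/\beta)\rceil$ new independent points from $P$. If all satisfy $|F(x)-\hat f(x)|\le E-\delta$, return the cascade.

iv. Otherwise take a point $x$ that fails. Apply Lemma 2 to each of the $n-1$ replacements (5) made in evaluating $\hat f(x)$. For every listed pair $(ij|l,\,p)$ measure $|\hat Q_{il}-\hat Q_{jl}|$. Select the probe with the largest value.

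v. Measure the whole matrix $\hat Q$ of this probe. Sort its entries, and cut them into groups at every gap larger than $18\kappa\delta$. Two pairs $(i,l)$ and $(j,m)$ of equal colour keep a common colour exactly when $\hat Q_{il},\hat Q_{jm}$ lie in one group and $\hat Q_{li},\hat Q_{mj}$ lie in one group. Go to step ii.

*Proof of Theorem 1* Step v preserves the symmetry required of a colouring. Let $S$ be the structure in the hypothesis.

*True constraints are never lost.* Let $ij|l$ be a constraint of $S$. By Theorem 2(i) and (9), every measured matrix satisfies
$$|\hat Q_{il}-\hat Q_{jl}|\le4\kappa\delta+14\kappa\delta=18\kappa\delta.$$
Exchanging $s$ and $t$ gives the same bound for $|\hat Q_{li}-\hat Q_{lj}|$. So $(i,l)$ and $(j,l)$ always have the same colour. The cascade of Lemma 1(b) therefore stays compatible, and step ii finds a cascade of order at most $w$. By Lemma 1(a), its width is at most $w$.

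*Every failure refines the colouring.* Rounding the coordinates of a point changes $f$ by at most $4n\kappa\delta$. By (2), each node of the model therefore satisfies
$$|f(y(t_X))-f(y)|\le3\delta+4n\kappa\delta\le5n\kappa\delta.$$
Let $\Delta^*$ be the largest true defect in the lists of step iv. By Lemma 2, each replacement changes $f$ by at most $14n\kappa^2\delta+n^2\kappa^3\Delta^*$. Including the initial rounding and the final measurement, we get
$$|f(x)-\hat f(x)|\le14n^2\kappa^2\delta+(n-1)n^2\kappa^3\Delta^* .$$
If $\Delta^*\le20n^2\kappa\delta$, the right side is at most $E-2\delta$, and $x$ would have passed step iii. Hence $\Delta^*>20n^2\kappa\delta$. By (9) and $n\ge3$, the selected pair has
$$|\hat Q_{il}-\hat Q_{jl}|>18n^2\kappa\delta .$$
A group in step v has fewer than $n^2$ entries, so its diameter is less than $18n^2\kappa\delta$. Thus $(i,l)$ and $(j,l)$ receive different colours. They had the same colour before, because $ij|l$ is a condition of the current cascade. There are at most $n(n-1)$ colours, so the algorithm stops after fewer than $n^2$ rounds.

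*Accuracy.* A point with $|f(x)-\hat f(x)|>E$ fails step iii. If such points have probability greater than $\eta$, the model is accepted in that round with probability at most $\beta/n^2$. A union bound over the rounds gives the assertion.

*Cost.* In each round, step iii takes $O(n\eta^{-1}\log(n/\beta))$ titrations and step iv takes $O(n^3\kappa^2)$. Step v takes $O(n)$ titrations and $O(n^2)$ experiments. Multiplying by $n^2$ and using Theorem 3 gives the stated bounds. ∎

**Corollary 1** *Let $f$ be a $\kappa$-regular response of a structure of width at most $w\le n$. Suppose that measurements have independent errors of mean zero, bounded by $1$. For $0<\varepsilon\le1$, one can achieve $P(|f-\hat f|>\varepsilon)\le\eta$ with probability at least $1-2\beta$. Up to factors polynomial in $n$, $\kappa$, $1/\eta$ and $\log(2/(\varepsilon\beta))$, the topology requires $\varepsilon^{-2}$ measurements, and the complete tables require $(n\kappa)^{O(w)}\varepsilon^{-w-2}$.*

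*Proof* Choose $\delta$ with $\varepsilon/2\le E\le\varepsilon$ and $1/(8\delta)$ an integer. Let $N$ bound the number of experiments, including those for the tables. At each new point, average $O(\delta^{-2}\log(N/\beta))$ measurements and store the result. By Hoeffding's inequality, all averages are within $\delta$ of $f$ with probability at least $1-\beta$. The errors may be regarded as drawn in advance. On that event the run agrees with one in which the averages are clipped to $[f-\delta,f+\delta]$, and Theorem 1 applies to the latter. ∎

**Notes**

a. The algorithm is not told $w$. Every $\kappa$-regular $f$ is a response of width at most $n$, so it always terminates. The width it returns is no larger than that of any network within $\delta$ of $f$.

b. The returned topology need not be the physical wiring. No method can guarantee that, since $x_1+\dots+x_n$ is a response of every structure. However, a constraint that the algorithm rejects is absent from every network within $\delta$ of $f$.

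c. If $S$ is a tree of fan-in at most $d$, step ii can be made to return such a tree, in time polynomial in $n$ for all $d$. Partition $V$ recursively, and cut a decomposable set $B$ in two. If $B$ is indecomposable, consider its maximal proper subsets that no element of $B$ splits. They are among the sets $U(B;a,b,\emptyset)$. They are disjoint: two that met would cover $B$ by (S1), and would give a decomposition by (S2). There are at most $d$ of them, since the branches of $S$ partition $B$ into at most $d$ proper subsets that no element of $B$ splits. Use them as the parts of $B$, and pass to a cascade by Lemma 1(b).

## 7 Limits of efficient reengineering

Four natural extensions of Theorem 1 are impossible, the last one subject to a standard hardness assumption. Call an algorithm *accurate* if, with probability at least $9/10$, it returns a predictor of any form with $P(|f-\hat f|\ge\frac14)\le\frac1{10}$.

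**Theorem 4 (Lower bounds)** *In each of the settings (a)–(c), $2^{\Omega(n)}$ experiments are necessary in the worst case, even if they are exact.*

*(a) Accurate prediction of the $3$-regular responses of a known structure with fan-in at most $3$ and treewidth at most $4$.*

*(b) Accurate prediction, for arbitrary $P$, on a known binary tree with strictly increasing nodes, if the inputs are restricted to $\{0,1\}$ and switching on an input raises the response by between $1$ and $3$.*

*(c) Prediction of the $3$-regular responses of unknown binary trees with error below $n/16$ on all of $[0,1]^n$, with probability at least $9/10$.*

*(d) Suppose that a polynomial-time algorithm is accurate for $3$-regular responses of binary trees when given only samples $(x,f(x)+\xi)$, with $x$ uniform on $\{0,1\}^n$, $|\xi|\le1$ and $\mathbb E[\xi\mid x]=0$. Then parities with noise rate $1/4$ [20] can be learned in polynomial time.*

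*Proof* Put $f_0(x)=2\sum_ix_i$.

(a) For signs $\sigma_v=\pm1$, consider
$$f(x)=f_0(x)+\sum_{v\in\{0,1\}^n}\sigma_v\big(\tfrac14-\|x-v\|_1\big)_+ .$$
The summands have disjoint supports, so $f$ is $3$-regular. Let $s$ be continuous, with $s=0$ on $[0,\frac14]$ and $s=1$ on $[\frac34,2]$. Then
$$f=f_0+\phi\Big(\sum_i2^is(x_i)\Big)\Big(\tfrac14-\sum_i\operatorname{dist}(x_i,\{0,1\})\Big)_+$$
for a continuous $\phi$ that interpolates the signs. This is computed by three parallel chains of partial sums and one final node, a structure of treewidth at most $4$.

Take independent random signs, and let $P$ be uniform on $\{0,1\}^n$. An experiment reveals at most one sign. After at most $2^{n-1}$ experiments, the expected $P$-mass of the points with error at least $\frac14$ is at least $\frac14$. For an accurate algorithm it is at most $\frac15$.

(b) Let $n=2m$; for odd $n$, add twice the last input at the sink. For $a\in\{0,1\}^m$ put $h(a)=\sum_i(2+2^{-i-2})a_i$. This function is injective, and its values at vectors with different numbers of ones differ by more than $\frac74$. Let $a^1,\dots,a^N$ be the vectors with $\lfloor m/2\rfloor$ ones, in order of increasing $h$.

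Put $f(a,b)=h(a)+h(b)+\psi(a,b)$. Here $\psi(a^p,a^q)=\frac12$ if $p+q>N+1$, the $N$ values with $p+q=N+1$ are chosen freely in $\{0,\frac12\}$, and $\psi=0$ elsewhere. Then $f$ is a strictly increasing function of $(h(a),h(b))$, and bilinear interpolation gives the top node. All increments lie in $[1,3]$.

Let $P$ be uniform on the $N$ free points. As in (a), more than $N/2$ experiments are needed, and $N\ge2^m/(m+1)$.

(c) For $\sigma\in\{\pm1\}^n$, the function $f_\sigma=f_0+(\sigma\cdot x-n/8)_+$ is a $3$-regular response of a binary tree. Choose $\sigma$ at random. By Hoeffding's inequality, a fixed point of $\Omega$ distinguishes $f_\sigma$ from $f_0$ with probability at most $e^{-n/512}$. With probability at least $1-e^{-n/8}$, at least $n/4$ signs are positive, and then $\sup_{[0,1]^n}|f_\sigma-f_0|\ge n/8$.

If the runs on two such functions coincide, one of them fails. An algorithm with $q$ experiments must therefore satisfy $qe^{-n/512}+e^{-n/8}\ge\frac45$.

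(d) For $T\subseteq V$, the function $f=f_0+\frac14\cos\big(\pi\sum_{i\in T}x_i\big)$ is a $3$-regular response of a binary tree. Let $b$ be the parity of $x$ on $T$, flipped with probability $\frac14$. Then $f_0(x)+\frac12(-1)^b$ has conditional mean $f(x)$ and differs from it by at most $\frac34$.

Run the algorithm on these samples. If it succeeds, the sign of $\hat f-f_0$ gives the parity on at least $9/10$ of the cube. Comparing this sign at a random point and at its neighbour in direction $i$ decides whether $i\in T$ with probability at least $\frac45$. Majority votes recover $T$. ∎

## 8 Conclusion

For responses with slopes bounded above and below, direct reengineering needs neither derivatives nor a tree. Equalities between responses to pairs of equally effective doses replace the differential constraints. They are stable under noise, and they hold for every choice of continuous node functions. Polynomially many of them, selected by the errors of the current model, suffice to find a topology that predicts the response and has no more width than the true network. For fixed width the whole computation takes polynomial time.

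The result does not cover feedback loops or responses that saturate completely, and it uses doses beyond the range of prediction. The factor $20n^5\kappa^4$ is a worst-case bound that we have not optimized. We do not know whether the search can be done in time $C(w)\,n^{O(1)}$.
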